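# A Short Proof of the Total Cost Theorem for Instant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) that separate propagation from prediction can follow a changing graph by local push operations. The Total Cost theorem of Zheng, Wang, Wei, Liu and Wang (KDD 2022) bounds the expected work of one such method, InstantGNN, over a stream of random edge events. Existing analyses treat an event in two stages: they estimate the increments of the residual, and then they correct for the change in the degree weights of the potential. In this paper, we replace both stages by a single estimate. We write the weighted residual as a sum of one vector per node, so that a push changes one summand and an edge event changes two. The theorem then follows from three lemmas of a few lines each. The proof covers insertions, deletions and every push order, and it lowers both constants $6$ and $6-4\alpha$ of the original bound to $4-2\alpha$.

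## 1 Introduction

Many scalable GNNs first diffuse node features by Personalized PageRank (PPR) and then train a classifier on the result. When edges appear and disappear, the diffused features must be kept current. InstantGNN [8] stores an estimate and a residual for each feature. After an edge event it repairs the residual, and then pushes until the estimate is accurate again.

**Motivation.** The main guarantee for InstantGNN is its Total Cost theorem [8, Theorem 3]. For $k$ edge events with uniformly distributed endpoints on $n$ nodes, it bounds the expected cost of maintaining degree-normalized error $\varepsilon$ by

$$
\frac{\|D_0^\beta\pi_0\|_1}{\alpha\varepsilon}+\frac{6k}{\alpha^2}+(6-4\alpha)\sum_{i=1}^k\frac{\mathbb E\|\pi_{i-1}\|_1}{\alpha^2n\varepsilon}. \tag{1}
$$

Here $\alpha$ is the teleport probability, $\beta$ is the normalization exponent, $D_0$ is the initial degree matrix, and $\pi_i$ is the exact propagation vector after $i$ events.

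The original proof expands the error through the matrix of all PPR values and separates positive from negative pushes. It then bounds the drift of a weight vector and estimates four groups of residual increments. Banihashem et al. [2] recently gave a direct treatment of the pushes in a related model, but kept the two-stage treatment of events. We ask whether *an edge event can be analyzed as directly as a push*.

**Contributions.** We show that it can. Earlier proofs follow the residual that each node receives, which involves the degrees of all its neighbors. We group the weighted residual by the node that sends it. Each group then involves only one degree.

- We prove (1) for the same algorithm and with smaller constants (Theorem 1). The complete proof consists of identity (6) and Appendices A.1–A.4, and it invokes no outside result.
- The proof needs no formulas for residual increments, no estimate for the drift of the weights, and no separate case for deletions. It gives a deterministic bound for every event sequence, and randomness enters only in the last step.
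- The same decomposition handles constant-time repair, signed signals and dynamic attributes (Section 4.4).

## 2 Preliminaries

Graphs are undirected and unweighted, on a fixed set $V$ of $n$ nodes. As in [8], every node has a permanent self-loop. We fix $\alpha\in(0,1)$, $\beta\in[0,1]$ and $\varepsilon>0$. Table 1 lists the notation.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $N(s)$, $d(s)$ | neighbors of $s$, including $s$, and their number |
| $A$, $D$ | adjacency matrix and degree matrix |
| $e_s$, $\mathbf 1_S$ | indicator vectors of a node $s$ and a set $S$ |
| $x$ | graph signal |
| $\pi$, $\hat\pi$, $r$ | exact propagation vector, estimate, residual |
| $y=D^{\beta-1}\pi$ | degree-normalized propagation vector |

### 2.1 Dynamic Graphs

The initial graph $G_0$ is fixed. Event $i$ turns $G_{i-1}$ into $G_i$ by inserting or deleting an edge $\{u_i,v_i\}$ with $u_i\ne v_i$. We write $D_i$, $\pi_i$ and $y_i$ for the quantities belonging to $G_i$.

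The events have *uniform endpoints* if, conditionally on $G_{i-1}$, each node lies in $\{u_i,v_i\}$ with probability $2/n$. This is the randomness assumption used in [8]. It makes $\pi_{i-1}$ random, so (1) displays an expectation that [8] leaves implicit.

### 2.2 PPR-based Propagation

Let $P=D^{-\beta}AD^{\beta-1}$. This matrix is similar to the column-stochastic matrix $AD^{-1}$, so the following series converges:

$$
\pi=\sum_{\ell\ge0}\alpha(1-\alpha)^\ell P^\ell x,\qquad\text{equivalently}\qquad \pi=\alpha x+(1-\alpha)P\pi. \tag{2}
$$

Unless stated otherwise we assume $x\ge0$, as does the proof of Theorem 3 in [8]. The series then gives $0\le\alpha x\le\pi$ entrywise. Proposition 2 treats signed signals and shows that (1) can fail for them.

**Problem Definition.** On each of $G_0,\dots,G_k$ we require an estimate with

$$
|\hat\pi(s)-\pi(s)|\le\varepsilon\, d(s)^{1-\beta}\qquad\text{for all }s\in V. \tag{3}
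$$

As in the analysis of [8], a push at $s$ costs $d(s)$, and the *total cost* $T$ is the sum of these costs, including initialization. Proposition 1 accounts for the remaining work.

## 3 Related Work

### 3.1 Local Push for PPR

Andersen, Chung and Lang [1] analyze local push on a static graph by charging each push to a decrease in the $\ell_1$ norm of the residual. Our Lemma 2 is their argument. Our Lemma 1 is the standard maximum-coordinate argument for diagonally dominant matrices [5], applied to the usual matrix $D-(1-\alpha)A$ of undirected PageRank (see, e.g., [3]).

Ohsaka, Maehara and Kawarabayashi [4] track PageRank by keeping the old estimate and charging later iterations to the $\ell_1$ change of the residual. Our accounting follows this idea. Their setting has no degree weights, and they count iterations. Zhang, Lofgren and Goel [7] bound the work of dynamic push and introduce a rescaling of the endpoints that makes each repair take constant time. The sign-separated phases and the drift term of [8] originate in their analysis.

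### 3.2 Dynamic Propagation in GNNs

InstantGNN [8] carries the approach of [7] over to general signals and general $\beta$, and Zheng, Wei and Liu [9] extend the algorithm to weighted graphs. Yi and Wei [6] adapt it to propagation of finite depth. They work in degree-scaled coordinates, as we do.

The closest later work is by Banihashem et al. [2], who allow non-linear activations and arbitrary events. They show directly that a push lowers $\|D^\beta r\|_1$. In the linear case, their accuracy and push lemmas amount to our Lemmas 1 and 2. For an event, they verify that explicit repair formulas preserve their invariants, bound the state uniformly, bound the residual increment, and separately bound the change of weights. They obtain amortized cost $O(1/\varepsilon)$ for the rescaling rule. This is not (1), whose corresponding term has a factor $1/n$, but it is the simplest earlier analysis of this kind that we know.

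**Limitation.** These analyses of the weighted potential [2, 7, 8] change the residual and its weights one after the other, and pay for each change. Table 2 shows what is saved by treating their product as one object. Our contribution is the decomposition (6) and the resulting Lemma 3.

**Table 2: Steps of the three analyses.**

| Step | Zheng et al. [8] | Banihashem et al. [2] | This paper |
|---|---|---|---|
| Cost of pushes | PPR matrix, two phases | direct | direct |
| Residual repair formulas | used | used | not needed |
| Effect of an event | four groups of increments | state bound, then increment bound | one summand per endpoint |
| Drift of the weights | separate estimate | separate lemma | not needed |
| Estimate at an event | kept | rescaled | kept or rescaled |

## 4 A Node-wise View of InstantGNN

We first recall the algorithm and decompose its residual. Section 4.3 states the bounds and Section 4.4 extends them. All proofs are in Appendix A.

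### 4.1 Propagation Method

The residual of an estimate $\hat\pi$ on the current graph is defined by

$$
\alpha r=\alpha x-\hat\pi+(1-\alpha)P\hat\pi. \tag{4}
$$

By (2), it vanishes when $\hat\pi=\pi$. A *push* at $s$ adds $\alpha r(s)$ to $\hat\pi(s)$. By (4), its effect on the residual is

$$
r\leftarrow r-r(s)e_s+(1-\alpha)r(s)Pe_s, \tag{5}
$$

which touches $d(s)$ entries.

> **Algorithm 1: Dynamic propagation [8].**
>
> 1. Set $\hat\pi\leftarrow0$ and $r\leftarrow x$.
> 2. For $i=0,1,\dots,k$:
>    - **Repair.** If $i\ge1$, apply event $i$, keep $\hat\pi$, and reset $r$ to its value (4) on $G_i$.
>    - **Propagate.** While some $s$ has $|r(s)|>\varepsilon d(s)^{1-\beta}$, push any such $s$.

This is Algorithm 2 of [8], whose repair increments are derived by solving (4) for the new residual.

*Remark.* Where the printed pseudocode of [8] departs from that paper's derivations, we follow the derivations. Thus a push is (5), as in its proof of Lemma 1, and repair increments are computed from the values before the event. The printed push interchanges the two degree exponents and clears $r(s)$ after the self-loop has been served.

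### 4.2 Shares of the Residual

Define the *weighted residual* $R=\alpha D^\beta r$. The push condition becomes $|R(s)|>\alpha\varepsilon d(s)$. Multiply (4) by $D^\beta$ and recall that column $u$ of $A$ is $\mathbf 1_{N(u)}$. This gives

$$
R=\sum_{u\in V}c_u,\qquad
c_u=\big(\alpha x(u)-\hat\pi(u)\big)\,d(u)^\beta e_u+(1-\alpha)\,\hat\pi(u)\,d(u)^{\beta-1}\mathbf 1_{N(u)}. \tag{6}
$$

We call $c_u$ the *share* of $u$. It depends only on $x(u)$, $\hat\pi(u)$ and $N(u)$. Hence a push changes one share, and an edge event changes only the shares of its two endpoints.

### 4.3 Analysis

We first record that the stopping rule ensures accuracy.

**Lemma 1 (Error).** *If $|R(s)|\le\alpha\varepsilon d(s)$ for all $s$, then (3) holds.*

Our potential is $\|R\|_1$. The next two lemmas describe how the two operations move it.

**Lemma 2 (Cost of a Push).** *A push at $s$ in Algorithm 1 lowers $\|R\|_1$ by at least $\alpha^2\varepsilon\,d(s)$.*

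**Lemma 3 (Cost of an Event).** *Suppose that (3) holds, and that an edge $\{u,v\}$ is then inserted or deleted while $\hat\pi$ is kept. The share $c_u$ changes by at most $(2-\alpha)(y(u)+\varepsilon)$ in $\ell_1$ norm, where $y$ is taken before the event. The same holds for $v$.*

Adding these changes gives the main result.

**Theorem 1 (Total Cost).** *For every sequence of edge insertions and deletions and every push order, Algorithm 1 terminates, achieves (3) on each of $G_0,\dots,G_k$, and has total cost*

$$
T\le\frac{\|D_0^\beta\pi_0\|_1}{\alpha\varepsilon}+\frac{2-\alpha}{\alpha^2\varepsilon}\sum_{i=1}^k\big(y_{i-1}(u_i)+y_{i-1}(v_i)+2\varepsilon\big). \tag{7}
$$

*If the events have uniform endpoints, then*

$$
\mathbb E[T]\le\frac{\|D_0^\beta\pi_0\|_1}{\alpha\varepsilon}+\frac{(4-2\alpha)k}{\alpha^2}+(4-2\alpha)\sum_{i=1}^k\frac{\mathbb E\|\pi_{i-1}\|_1}{\alpha^2n\varepsilon}. \tag{8}
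$$

Since $4-2\alpha<6-4\alpha<6$, the bound (8) implies (1) term by term. For $\beta=0$, $x=e_s$ and constant $\alpha$, it is $O(1/\varepsilon+k+k/(n\varepsilon))$.

### 4.4 Extensions

The results below are not needed for Theorem 1.

**Constant-time repair.** The repair step visits the neighbors of both endpoints. Neither $T$ nor the analysis of [8] counts these visits. They can be avoided by the rescaling rule of [7], also used in [2] and in the batch algorithm of [8]. At each endpoint $u$, this rule rescales $\hat\pi(u)$ so that $\hat\pi(u)d(u)^{\beta-1}$ is unchanged by the event.

**Proposition 1 (Running Time).** *Theorem 1 also holds under the rescaling rule. If arithmetic operations, powers of degrees and adjacency-list edits take constant time, the entire running time after reading the input is then $O(T+k)$.*

For this rule, (7) and (8) therefore bound all the work up to an absolute constant.

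**General signals.** Let $\bar\pi$ be the propagation vector of the entrywise absolute value $|x|$.

**Proposition 2 (Signed Signals and Dynamic Attributes).**

1. *For any real signal, Theorem 1 and Proposition 1 hold with $\bar\pi$ and $D^{\beta-1}\bar\pi$ replacing $\pi$ and $y$ in the cost bounds. Without this replacement, even (1) can fail.*
2. *Suppose the signal may also change, with each change followed by the propagation loop. A change by $\Delta x$ adds at most $\|D^\beta\Delta x\|_1/(\alpha\varepsilon)$ to these bounds, where each edge event is charged using the signal current at that time.*

With a nonnegative initial signal and no edge events, the second part is Theorem 4 of [8].

## 5 Conclusion

The weighted residual of InstantGNN is a sum of shares, each determined by a single node and its neighbor set. A push changes one share and pays for its own cost. An edge event changes two shares, by amounts controlled by the exact propagation values at the endpoints. Together with the accuracy of the stopping rule, these facts prove the Total Cost theorem with smaller constants.

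## A Proofs

### A.1 Proof of Lemma 1

Put $w=D^{\beta-1}(\pi-\hat\pi)$. Equations (2) and (4) give $R=Dw-(1-\alpha)Aw$. At a node $s$ maximizing $|w(s)|$,

$$
\alpha\varepsilon d(s)\ge|R(s)|\ge d(s)|w(s)|-(1-\alpha)d(s)|w(s)|=\alpha d(s)\|w\|_\infty .
$$

So $\|w\|_\infty\le\varepsilon$, which is (3). ∎

### A.2 Proof of Lemma 2

The push adds $R(s)/d(s)^\beta$ to $\hat\pi(s)$. By (6), it changes $R$ by

$$
-R(s)e_s+(1-\alpha)R(s)\,\mathbf 1_{N(s)}/d(s).
$$

The first term lowers the norm by $|R(s)|$, and the second raises it by at most $(1-\alpha)|R(s)|$. The net decrease is at least $\alpha|R(s)|>\alpha^2\varepsilon d(s)$. ∎

### A.3 Proof of Lemma 3

Let $B=\pi(u)+\varepsilon d(u)^{1-\beta}$, evaluated before the event. By (3) and $0\le\alpha x\le\pi$, both $|\alpha x(u)-\hat\pi(u)|$ and $|\hat\pi(u)|$ are at most $B$. The event leaves these two coefficients of (6) unchanged.

Let $m$ and $m+1$ be the degrees of $u$ without and with the edge, and put

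$$
h=(m+1)^{\beta-1},\qquad g=m\,(m^{\beta-1}-h)\ge0 .
$$

The two values of $d(u)^\beta$ differ by $(m+1)^\beta-m^\beta=h-g\ge0$. The two values of $d(u)^{\beta-1}\mathbf 1_{N(u)}$ differ in absolute value by $h$ at $v$, and by $g/m$ at each of the other $m$ neighbors. Hence

$$
\|\Delta c_u\|_1\le B(h-g)+(1-\alpha)B(h+g)\le(2-\alpha)hB .
$$

The degree before the event is at most $m+1$, so $hB\le d(u)^{\beta-1}B=y(u)+\varepsilon$. The argument for $v$ is identical. ∎

### A.4 Proof of Theorem 1

By Lemma 2, each push lowers the nonnegative quantity $\|R\|_1$ by at least $\alpha^2\varepsilon$, so every propagation loop ends. Lemma 1 then gives (3), so Lemma 3 applies to the next event. The potential starts at $\alpha\|D_0^\beta x\|_1$, and its total decrease cannot exceed its initial value plus its total increase:

$$
\alpha^2\varepsilon\,T\le\alpha\|D_0^\beta x\|_1+(2-\alpha)\sum_{i=1}^k\big(y_{i-1}(u_i)+y_{i-1}(v_i)+2\varepsilon\big).
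$$

The coordinates of $c_u$ sum to $\alpha d(u)^\beta(x(u)-\hat\pi(u))$, and $R=0$ when $\hat\pi=\pi$. As $x$ and $\pi_0$ are nonnegative, it follows that $\|D_0^\beta x\|_1=\|D_0^\beta\pi_0\|_1$. This proves (7).

With uniform endpoints, since $0\le y\le\pi$,

$$
\mathbb E\big[y_{i-1}(u_i)+y_{i-1}(v_i)\mid G_{i-1}\big]=\frac2n\|y_{i-1}\|_1\le\frac2n\|\pi_{i-1}\|_1 .
$$

Taking expectations in (7) gives (8). ∎

### A.5 Proof of Proposition 1

For the cost bounds, only Lemma 3 must be checked again. The number $z=\hat\pi(u)d(u)^{\beta-1}$ is now unchanged by the event, and (6) reads

$$
c_u=\big(\alpha x(u)d(u)^\beta-z\,d(u)\big)e_u+(1-\alpha)z\,\mathbf 1_{N(u)} .
$$

With $h$ and $g$ as in A.3, put $a=\alpha x(u)(h-g)$. Then

$$
\Delta c_u=\pm\big[(a-z)e_u+(1-\alpha)z\,e_v\big], \tag{9}
$$

with the plus sign for an insertion. In terms of the values before the event, $0\le h-g\le d(u)^{\beta-1}$, so $0\le a\le y(u)$. Also $|z-y(u)|\le\varepsilon$ by (3). Thus $|a-z|$ and $|z|$ are both at most $y(u)+\varepsilon$, which gives the bound of Lemma 3.

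For the running time, store $R$ in place of $r$, together with a doubly linked list of the nodes that meet the push condition. By (9), an event updates and retests only $u$ and $v$. A push at $s$ updates and retests only the $d(s)$ nodes of $N(s)$. ∎

### A.6 Proof of Proposition 2

*Part 1.* Lemmas 1 and 2 do not use the sign of $x$. Comparing the series (2) for $x$ and $|x|$ term by term gives

$$
|\pi(u)-\theta\alpha x(u)|\le\bar\pi(u)\qquad\text{for all }\theta\in[0,1].
$$

This inequality replaces $0\le\alpha x\le\pi$. In A.3, use it with $\theta=0$ and $\theta=1$. In A.5, use it with $\theta=0$ and $\theta=(h-g)d(u)^{1-\beta}$ to bound $|y(u)|$ and $|y(u)-a|$ by $d(u)^{\beta-1}\bar\pi(u)$. The identity in A.4, applied to $|x|$, gives $\|D_0^\beta x\|_1=\|D_0^\beta\bar\pi_0\|_1$. The rest is unchanged.

To see that (1) can fail, take $k=0$, $\beta=0$, $\alpha=0.1$ and $\varepsilon=1$. Let $G_0$ be a star with center $o$ and nine leaves. With self-loops, the center has degree $10$ and each leaf has degree $2$. Set $x(o)=-22.75$, and set $x=2.25$ on each leaf. Then $\pi=-2.5\,e_o$ solves (2), so (1) equals $25$.

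Push positive residuals first, as the analysis of [8] does. Each leaf is pushed once, at a total cost of $18$. The center then has residual $-22.75+9\cdot1.0125=-13.6375$ and must be pushed, at cost $10$. Hence $T\ge28>25$.

*Part 2.* By (6), changing the signal by $\Delta x$ changes $R$ by $\alpha D^\beta\Delta x$. Add the norm of this vector to the total increase of the potential in A.4, and divide by $\alpha^2\varepsilon$. ∎
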